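# Optimal Estimation of Causal Effects on Restricted Mean Survival Time in Case-Cohort Studies via One-to-$k$ Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cohort study, exact matching removes confounding without a model, and the number of controls per exposed subject affects only the variance. A case-cohort sample over-represents cases, and the existing matching estimator of the restricted mean survival time (RMST) difference corrects for this with a logistic model. We determine what the matched sample can achieve without such a model. Suppose that $m$ exposed subjects are each matched exactly to $k$ controls on $d$ continuous covariates, and that the outcome regressions of the unexposed have Hölder smoothness $\beta$. We show that the minimax rate for the effect in the treated is $m^{-\min\{1/2,\,(k+1)\beta/d\}+o(1)}$, so the matching ratio determines the rate of convergence. We also find the exact efficiency bound when follow-up is complete up to the truncation time. If $j\beta<d/2<(j+1)\beta$ for an integer $1\le j\le k$, the local asymptotic minimax variance is given by a Bhattacharyya bound of order $j$. For $j\ge2$, root-$m$ estimation is therefore possible while the semiparametric information bound cannot be attained locally uniformly. An explicit estimator attains both the exponent and the variance bound, and it yields Wald intervals.

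## 1 Introduction

### 1.1 Matching in Case-Cohort Studies

A case-cohort study measures costly variables on a random subcohort and on all subjects who have the event [13]. Ni, Lu and Lu [12] proposed a matching estimator for this design, whose target is the average treatment effect in the treated (ATT) on the RMST. They draw a template [17] of $m$ exposed subjects and match each to an unexposed member of the case-cohort sample. We call the matched unexposed subjects *controls*, whether or not they have the event. In the asymptotic regime of [12], the template is small enough for the matches to become exact.

Exact matches are not sufficient here. A control with covariate value $x$ comes from a case-enriched distribution, and the degree of enrichment depends on the unknown risk at $x$. The estimator of [12] therefore divides each control's weight by an estimate of $\phi(x)$, the mean case-cohort weight at $x$. This estimate comes from a logistic regression on the matched controls. If it converges to some other function $\phi^\dagger$, the exposed covariate distribution is tilted by $\phi/\phi^\dagger$, and the estimator is in general inconsistent. Since a main reason to match is to avoid outcome models, we ask how accurately the ATT can be estimated from the matched sets without one.

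### 1.2 The Number of Matched Controls

Large-sample theory for matching has concentrated on the bias caused by inexact matches [1, 2, 8]. In that theory, replacing pairs by sets with a fixed number $k$ of controls changes constants but not rates [1]. With exact matches, pairs already give the root-$m$ rate in every dimension.

Case-cohort sampling gives $k$ a second role. The conditional RMST is now a ratio of two means under the distribution of the controls, and controls that share a covariate value carry information about this nonlinearity. Lee and Weidner [9] used units with a common covariate value in a similar way, to form polynomial substitutes for inverse propensity weights. Their results are partial identification bounds for discrete covariates and do not use smoothness.

### 1.3 Higher-Order Estimation of Functionals

With one response per covariate value, root-$m$ estimation of standard nonlinear functionals has the smoothness threshold $\beta=d/4$ [5, 15, 16]. Information bounds can fail to be attainable in rough models because the root-$m$ rate itself is lost [14]. Our threshold for $k=1$ is the classical one.

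Estimating equations that are orthogonal to higher order tolerate cruder nuisance estimates. Mackey et al. [10] studied this principle, and Bonhomme et al. [6] built such equations for panel and network data using the basis of Bhattacharyya [4]. Our estimator applies the same principle, together with the undersmoothing and separate nuisance folds of Newey and Robins [11]. Those works give sufficient conditions for root-$m$ inference. We show which order of orthogonality is necessary, and that no estimator avoids its variance cost. We know of no earlier result giving either the exponent or the variance bound as a function of the number of replicates.

Our lower bound on the rate matches moments under a rough covariate density. Aronow and Lopatto [3] used this idea, with a subpolynomial loss of the same form, for estimating a constant conditional variance.

### 1.4 Motivating Example: The Atherosclerosis Risk in Communities (ARIC) Study

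The simulations in [12] have three continuous covariates. Their analysis of C-reactive protein and coronary heart disease in the ARIC study has seven. Both use pairs, and the theory assumes Lipschitz dependence on the covariates, which is $\beta=1$.

In this paper, we show that these two settings differ sharply once the logistic model is dropped. With three covariates, pairs give the root-$m$ rate. With seven, the best rate from pairs is $m^{-2/7+o(1)}$, even with perfect matches. Three controls per exposed subject are then necessary and sufficient for the root-$m$ rate.

## 2 Materials and Methods

### 2.1 Notation and Assumptions

Let $A\in\{0,1\}$ be the exposure and $X\in[0,1]^d$ the covariates. Let $T_0^0,T_0^1$ be the potential survival times, $T_C$ the censoring time and $\tau$ the truncation time. With $T_0=T_0^A$, a subject's *record* is $(\delta,T)$, where $T=\min(T_0,T_C,\tau)$ and $\delta=I\{T_0<\min(T_C,\tau)\}$. The estimand is
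$$\Delta=E\{\min(T_0^1,\tau)-\min(T_0^0,\tau)\mid A=1\}.$$
We fix a constant $\Lambda\ge2$ and make the following assumptions.

**Assumption 1.** There is no interference between subjects, $(T_0^0,T_0^1)$ is independent of $A$ given $X$, and $0<\Pr(A=1\mid X)<1$.

**Assumption 2.** $T_C$ is independent of $(T_0^0,T_0^1,X)$ given $A$. The function $G_A(t)=\Pr(T_C>t\mid A)$ is known and is at least $1/\Lambda$ for $t<\tau$.

Define the weighted time lost as $Y=\delta(\tau-T)/G_A(T)$, with $Y=0$ when $\delta=0$. It lies in $[0,\Lambda\tau]$. In the full cohort, let
$$q(x)=E(\delta\mid X=x,A=0),\qquad \mu(x)=E(Y\mid X=x,A=0),$$
and let $\sigma^2(x)=\operatorname{var}(Y\mid X=x,A=0)$. By Assumption 2, $E(Y\mid X,A)=\tau-E\{\min(T_0,\tau)\mid X,A\}$. By Assumption 1, it follows that $\Delta=E\{\mu(X)-Y\mid A=1\}$.

### 2.2 Case-Cohort Sampling and Matched Sets

Each subject enters the subcohort independently with known probability $\alpha\in(0,1)$, and all cases are added. A sampled subject has weight $\rho=\delta+(1-\delta)/\alpha$. An unexposed subject with covariate value $x$ is sampled with probability
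$$\pi(x)=\alpha+(1-\alpha)q(x).$$
Let $Q_x$ be the law of that subject's record given that it is sampled. Then
$$E_{Q_x}(\rho)=\phi(x)=1/\pi(x),\qquad E_{Q_x}(\rho Y)=\phi(x)\mu(x),\qquad E_{Q_x}(\rho\delta)=\phi(x)q(x).\tag{1}$$

The data are $m$ independent and identically distributed matched sets. Set $i$ contains one template subject, drawn from the law of the sampled exposed, with covariates $X_i$, weight $W_i\in\{1,1/\alpha\}$ and time lost $Y_i$. It also contains $k\ge1$ controls with values $(\delta_{ir},\rho_{ir},Y_{ir})$, $r=1,\dots,k$. Given the template subject, their records are independent with law $Q_{X_i}$. From here on, expectations refer to this model, and
$$\Delta=E[W\{\mu(X)-Y\}]\,/\,E(W).\tag{2}$$

Lemma 1 shows that this exactly matched model is the limit of actual matching under the growth condition used in [2, 12].

**Lemma 1.** *Suppose the template has a bounded covariate density. Suppose the sampled unexposed form an independent i.i.d. sample of size $n_0\ge m^{r_0}$, with $r_0>d$ and a covariate density bounded away from zero on $[0,1]^d$. Let $x\mapsto Q_x$ be Lipschitz in Hellinger distance. Form one-to-$k$ sets without replacement by minimizing the total Euclidean distance. Then the joint law of the template data and the controls' records is within total variation distance $o(1)$ of the exactly matched model.*

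The proof is in Appendix A. For $\beta>0$, put $\underline\beta=\lceil\beta\rceil-1$. Let $\|g\|_\beta$ be the maximum of the supremum norms of the derivatives of $g$ of order at most $\underline\beta$ and the $(\beta-\underline\beta)$-Hölder seminorms of its derivatives of order $\underline\beta$.

**Assumption 3.** $\|q\|_\beta\le\Lambda$ and $\|\mu/\tau\|_\beta\le\Lambda$. The covariate density $f$ of the template satisfies $1/\Lambda\le f\le\Lambda$.

No smoothness is required of $f$ or of the outcomes of the exposed. Let $\mathcal P$ be the set of laws of a matched set allowed by Assumptions 1 to 3, for given $G_0$ and $G_1$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha,\tau,k,d,\beta,\Lambda$. All bounds are for sufficiently large $m$.

### 2.3 ATT Estimation without a Model for the Weights

The estimator has an order $j\in\{1,\dots,k\}$. It uses a partition of $[0,1]^d$ into $J\le m/(\log m)^3$ cubic cells of side $h=J^{-1/d}$. We split the matched sets by their indices into $j+2$ folds of nearly equal size.

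#### 2.3.1 Preliminary estimates

We need estimates of $\mu$ and $\pi$ whose bias is small even when a cell holds few observations. Weighted least squares has a ratio bias in small cells, so we use the least-mean-squares recursion [18].

Within a cell, let $e(x)$ be the vector of monomials of degree at most $\underline\beta$ in the coordinates rescaled to $[0,1]^d$. Multiply it by a fixed positive constant so that $|e(x)|^2\le\alpha$. Put
$$N=\lceil(\log m)^2\rceil,\qquad R=\Big\lfloor \frac{m}{4\Lambda(k+2)JN}\Big\rfloor.$$
In each fold and cell, divide the first $RN$ sets into $R$ runs of length $N$. Along a run, start from $\vartheta_0=0$ and use the first control of the $t$-th set to update
$$\vartheta_t=\vartheta_{t-1}+\rho_{t1}\,e(X_t)\{Y_{t1}-e(X_t)^{\mathsf T}\vartheta_{t-1}\}.\tag{3}$$
Let $\tilde\mu(x)$ be the average of $e(x)^{\mathsf T}\vartheta_N$ over the runs in the cell of $x$. Define $\tilde q$ in the same way with $\delta$ in place of $Y$. If the cell has fewer than $RN$ sets in the fold, set both estimates to zero there. Finally, let $\tilde\pi=\alpha+(1-\alpha)\tilde q$.

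#### 2.3.2 One correction per matched control

For the sets in a given fold, take $\tilde\mu,\tilde\pi_1,\dots,\tilde\pi_j$ from the other $j+1$ folds, one function from each. For an ordered list $r_1,\dots,r_j$ of distinct controls in set $i$, compute
$$\mu^{(0)}=\tilde\mu(X_i),\qquad \mu^{(l)}=\mu^{(l-1)}+\tilde\pi_l(X_i)\,\rho_{ir_l}\{Y_{ir_l}-\mu^{(l-1)}\},\quad l=1,\dots,j.\tag{4}$$
Let $\hat\mu_i$ be the average of $\mu^{(j)}$ over all such lists. The estimator is
$$\hat\Delta_j=\frac{\sum_{i=1}^mW_i(\hat\mu_i-Y_i)}{\sum_{i=1}^mW_i}.$$

Each step of (4) uses a new control. By (1), conditionally on $X_i=x$ and on the other folds,
$$E(\hat\mu_i)-\mu(x)=\{\tilde\mu(x)-\mu(x)\}\prod_{l=1}^j\frac{\pi(x)-\tilde\pi_l(x)}{\pi(x)}.\tag{5}$$
Thus every control multiplies the bias by one more estimation error.

To describe the random part, drop the index $i$ and define
$$a_r=\pi(X)\rho_r\{Y_r-\mu(X)\},\qquad b_r=1-\pi(X)\rho_r .$$
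Both have mean zero given $X$. For $1\le l\le k$, let
$$U_l=\frac{1}{l\binom kl}\sum_{\substack{S\subset\{1,\dots,k\}\\|S|=l}}\ \sum_{r\in S}a_r\prod_{r'\in S\setminus\{r\}}b_{r'}.$$
When the true $\mu$ and $\pi$ are used, (4) reads $\mu^{(l)}-\mu=(\mu^{(l-1)}-\mu)b_{r_l}+a_{r_l}$. Averaging over lists then turns $\hat\mu_i$ into
$$\mu_i^*=\mu(X_i)+U_{i1}+\dots+U_{ij}.$$
Lemma 2 bounds the cost of not knowing these functions.

**Lemma 2.** *Uniformly over $\mathcal P$ and $1\le J\le m/(\log m)^3$,*
$$E(\hat\mu_i-\mu_i^*)^2\le(\log m)^C\big(J^{-2\beta/d}+J/m\big),$$
$$E\Big\{\frac1m\sum_{i=1}^mW_i(\hat\mu_i-\mu_i^*)\Big\}^2\le CJ^{-2(j+1)\beta/d}+\frac{(\log m)^C}{m}\big(J^{-2\beta/d}+J/m\big).$$

The proof is in Appendix B.

### 2.4 Minimax Rate

Let $\mathcal R_m=\inf_{\hat\Delta}\sup_{P\in\mathcal P}\{E_P(\hat\Delta-\Delta)^2\}^{1/2}$, where the infimum is over all estimators based on the $m$ matched sets. Theorem 1 gives its exponent for every matching ratio, dimension and smoothness.

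**Theorem 1.** *Let $\gamma=(k+1)\beta/d$.*

*(a) If $\gamma>1/2$, then $cm^{-1/2}\le\mathcal R_m\le Cm^{-1/2}$.*

*(b) If $\gamma\le1/2$, then $m^{-\gamma}e^{-C\sqrt{\log m}}\le\mathcal R_m\le m^{-\gamma}(\log m)^C$.*

*(c) If $\gamma<1/2$, the root-$m$ rate is unattainable even when $f$ is known to be uniform. The minimax error is then at least $cm^{-2\gamma/(1+2\gamma)}$.*

*The upper bounds are attained by $\hat\Delta_k$ with a suitable $J$.*

The proof is in Appendix C.

### 2.5 Variance Estimation and the Efficiency Bound

The conditional second moments of $(a_r,b_r)$ given $X=x$ are
$$\sigma_{aa}=\pi\Big\{\sigma^2+\frac{1-\alpha}{\alpha}(1-q)\mu^2\Big\},\qquad \sigma_{ab}=\frac{1-\alpha}{\alpha}\pi(1-q)\mu,\qquad \sigma_{bb}=\frac{(1-\alpha)^2}{\alpha}q(1-q).$$
Summands of $U_1,\dots,U_k$ that belong to different subsets $S$ are conditionally uncorrelated. Hence the $U_l$ are conditionally uncorrelated, with variances
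$$v_1(x)=\frac{\sigma_{aa}}k,\qquad v_l(x)=\frac{\sigma_{aa}\sigma_{bb}^{\,l-1}+(l-1)\sigma_{ab}^2\sigma_{bb}^{\,l-2}}{l\binom kl}\quad(l\ge2).\tag{6}$$
Define
$$V_j=\frac{E\big[W^2\big\{(\mu(X)-Y-\Delta)^2+v_1(X)+\dots+v_j(X)\big\}\big]}{(EW)^2}.$$

**Theorem 2.** *Let $1\le j\le k$ with $(j+1)\beta>d/2$, and take $J\asymp me^{-\sqrt{\log m}}$. Then $mE(\hat\Delta_j-\Delta)^2-V_j\to0$ uniformly over $\mathcal P$. For each law in $\mathcal P$, $\sqrt m(\hat\Delta_j-\Delta)$ converges in distribution to $N(0,V_j)$, and*
$$\hat V_j=\frac{m\sum_iW_i^2(\hat\mu_i-Y_i-\hat\Delta_j)^2}{(\sum_iW_i)^2}$$
*converges in probability to $V_j$.*

The proof is in Appendix D. When $V_j>0$, the interval $\hat\Delta_j\pm1.96(\hat V_j/m)^{1/2}$ has asymptotic coverage 95%.

The terms $v_2,\dots,v_j$ are the cost of the extra corrections in (4). Theorem 3 shows that every estimator pays this cost. Call $P_0\in\mathcal P$ *interior* if $\|q\|_\beta<\Lambda$, $\|\mu/\tau\|_\beta<\Lambda$, $1/\Lambda<\inf f\le\sup f<\Lambda$, and $\|\sigma^2\|_\beta<\infty$.

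**Theorem 3.** *Suppose there is no censoring before $\tau$, and let $P_0$ be interior. If $1\le j\le k$ and $j\beta<d/2<(j+1)\beta$, then*
$$\lim_{\eta\downarrow0}\ \liminf_{m\to\infty}\ \inf_{\hat\Delta}\ \sup_{P\in\mathcal P:\ \mathrm{TV}(P,P_0)\le\eta}mE_P\{\hat\Delta-\Delta(P)\}^2=V_j(P_0),$$
*where $\mathrm{TV}$ is total variation distance. The estimator $\hat\Delta_j$ of Theorem 2 attains this value. The lower bound needs only $j\le k$ and $j\beta<d/2$.*

The proof is in Appendix E. The sum $v_1+\dots+v_j$ is the Bhattacharyya bound of order $j$ for estimating $\mu(x)$ from $k$ draws from $Q_x$. Its first term is the Cramér–Rao bound.

Since $V_1$ is the variance of an ordinary influence function for (2), the semiparametric information bound is at most $V_1$. If $0<q<1$, then $V_1<V_2<\dots<V_k$. The best attainable variance therefore jumps upward as $\beta$ falls through $d/4,d/6,\dots,d/(2k)$, while the rate stays root-$m$. By Theorem 1, the rate is lost below $d/\{2(k+1)\}$.

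## 3 Numerical Illustration

We evaluate (6) at $\alpha=0.08$ and $q\equiv0.05$, which are close to the overall sampling fraction and event rate in the ARIC analysis of [12]. We take event times uniform on $(0,\tau)$ among cases, no censoring before $\tau$, and $\beta=1$. Then $\sigma_{bb}=0.503$ and $\sigma_{ab}^2/\sigma_{aa}=0.411$. Table 1 is computed from Theorems 1 and 3 and involves no simulation.

**Table 1.** Where the root-$m$ rate is attainable, the entry is $(v_1+\dots+v_j)/v_1$, the unavoidable inflation of the variance contributed by the controls. Elsewhere it is the minimax rate, up to a factor $m^{o(1)}$.

| Continuous covariates | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $d=3$ ($j=1$) | 1 | 1 | 1 | 1 | 1 |
| $d=5$ ($j=2$) | $m^{-2/5}$ | 1.91 | 1.46 | 1.30 | 1.23 |
| $d=7$ ($j=3$) | $m^{-2/7}$ | $m^{-3/7}$ | 2.12 | 1.53 | 1.34 |

With seven covariates and three controls, the smallest achievable contribution of the controls is more than twice its first-order value.

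## 4 Discussion

Under case-cohort sampling, matched controls serve two purposes. They average out noise, as in any matched study, and they correct the bias from the unknown enrichment of cases. When $d/(2\beta)>1$ is not an integer, the second purpose requires $\lfloor d/(2\beta)\rfloor$ controls per set. Further controls reduce the variance cost of the correction, because $v_l$ is of order $k^{-l}$.

The lower bounds concern analyses of matched sets that have a fixed size and are formed from covariates alone. They do not apply if a correct parametric model is available or if the outcomes of unmatched subjects are used. They also do not apply if controls are drawn only from the subcohort. That design needs no smoothness, but it gives up the extra cases and replaces $\sigma_{aa}/k$ by $\sigma^2/k$. In Section 3 this is an inflation of 5.57, larger than every inflation factor in Table 1.

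Several questions remain. The bounds in Theorem 1(b) differ by a subpolynomial factor. Theorem 3 does not cover integer values of $d/(2\beta)$ or the range $\beta>d/2$. Under censoring, Theorems 1 and 2 hold, but we do not claim that $V_j$ is optimal. We have also assumed a single sampling stratum, a known censoring distribution and a single random draw of the template. Finally, with seven covariates a study of ARIC's size will have inexact matches, and their bias is a separate source of error from the one studied here.

## References

1. Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.
2. Abadie, A. and Imbens, G. W. (2012). A martingale representation for matching estimators. *J. Amer. Statist. Assoc.* 107, 833–843.
3. Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
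4. Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.
5. Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.
6. Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.
7. Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
8. Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.
9. Lee, S. and Weidner, M. (2021, revised 2026). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
10. Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. 35th International Conference on Machine Learning*.
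11. Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
12. Ni, A., Lu, W.-E. and Lu, B. (2026). Causal effect estimation on restricted mean survival time in case-cohort studies via a matching design. arXiv:2605.05399.
13. Prentice, R. L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. *Biometrika* 73, 1–11.
14. Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.
15. Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.
16. Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.
17. Silber, J. H. et al. (2014). Template matching for auditing hospital cost and quality. *Health Serv. Res.* 49, 1446–1474.
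18. Widrow, B. and Hoff, M. E. (1960). Adaptive switching circuits. *IRE WESCON Convention Record*, Part 4, 96–104.

## Appendix A. Proof of Lemma 1

Throughout the appendices, $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ is the squared Hellinger distance. It is subadditive over products, it is at most $\int(g-g')^2/g'$, and $\mathrm{TV}\le H$.

Choose $\eta>0$ with $d(1+\eta)<r_0$, and partition $[0,1]^d$ into cubes with side of order $m^{-1-\eta}$. The expected number of unexposed subjects in each cube grows at least as a positive power of $m$. The expected number of template subjects in each cube is bounded.

There are polynomially many cubes. By Chernoff bounds and a union bound, with probability tending to one every cube holds at least $k\log m$ unexposed subjects and at most $\log m$ template subjects. Matching within cubes is then feasible, so the optimal total distance is $O(m^{-\eta})$.

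Given all covariates, the matching is fixed. The controls' records are independent with laws $Q_{X_{ir}}$, where $X_{ir}$ denotes their own covariates. The squared Hellinger distance to the exactly matched law is at most a constant times $\sum_{i,r}|X_{ir}-X_i|^2$. On the event above, this is $O(m^{-2\eta})$. ∎

## Appendix B. Proof of Lemma 2

We first remove the possibility of an underfilled cell. The expected number of sets in each fold and cell is at least $m/\{2\Lambda(k+2)J\}\ge2RN$. By the Chernoff bound, the probability that some fold and cell has fewer than $RN$ sets is at most $(k+2)Je^{-c(\log m)^3}$.

Extend each fold to an infinite i.i.d. sequence, and compute the preliminary estimates from the first $RN$ members of that sequence in each cell. These estimates agree with the actual ones outside the event just described. Both versions are bounded by $CN$, as shown next, so the replacement changes the expectations in the lemma by $o(m^{-2})$. After the replacement, different folds, cells and runs are independent, and the sets in a run are i.i.d. from the law conditional on the cell.

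Next we study (3). Since $\rho|e|^2\le1$, the matrix $I-\rho ee^{\mathsf T}$ has norm at most one. Hence $|\vartheta_N|\le CN$. Conditionally on the cell, put
$$\Sigma=E\{\phi(X)e(X)e(X)^{\mathsf T}\},\qquad\vartheta^*=\Sigma^{-1}E\{\phi(X)\mu(X)e(X)\}.$$
The rescaled conditional density of $X$ is at least $\Lambda^{-2}$, and $1\le\phi\le1/\alpha$. So $cI\preceq\Sigma\preceq I$ and $|\vartheta^*|\le C$. Taking expectations in (3) and using (1) gives
$$E\vartheta_N-\vartheta^*=-(I-\Sigma)^N\vartheta^*.$$

By Taylor's theorem, $\mu=e^{\mathsf T}\vartheta^\circ+O(h^\beta)$ on the cell for some $\vartheta^\circ$. Substituting this into the definition of $\vartheta^*$ gives $\vartheta^*-\vartheta^\circ=O(h^\beta)$. Also $(1-c)^N\le h^\beta$, because $h\ge m^{-1/d}$. Averaging over $R\ge cm/(JN)$ runs, we obtain for every $x$
$$|E\tilde\mu(x)-\mu(x)|\le Ch^\beta,\qquad E\{\tilde\mu(x)-\mu(x)\}^2\le C\kappa^2,\qquad\kappa^2=h^{2\beta}+N^3J/m.\tag{7}$$
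The same argument gives (7) for $\tilde\pi$ and $\pi$.

The quantity $\hat\mu_i$ is a polynomial of degree at most $j+1$, with bounded coefficients, in the $j+1$ preliminary values at $X_i$. Therefore
$$|\hat\mu_i-\mu_i^*|\le CN^j\Big\{|\tilde\mu-\mu|+\sum_{l=1}^j|\tilde\pi_l-\pi|\Big\}(X_i).$$
Since $X_i$ is independent of the other folds, $E(\hat\mu_i-\mu_i^*)^2\le CN^{2j}\kappa^2$. This proves the first claim.

Now fix a fold and condition on the others. The variables $W_i(\hat\mu_i-\mu_i^*)$ in that fold are i.i.d. By (5), their mean is
$$M=\int E(W\mid X=x)\,f(x)\{\tilde\mu(x)-\mu(x)\}\prod_{l=1}^j\frac{\pi(x)-\tilde\pi_l(x)}{\pi(x)}\,dx.$$
Their average thus has second moment at most $CN^{2j}\kappa^2/m+EM^2$.

The $j+1$ estimated functions are independent, so (7) gives $|EM|\le Ch^{(j+1)\beta}$. The contributions of the $J$ cells to $M$ are also independent. By the Cauchy–Schwarz inequality and (7), each has second moment at most $CJ^{-2}\kappa^{2(j+1)}$. Using $j\ge1$ and $J\le m$,
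$$\operatorname{var}(M)\le C\kappa^{2(j+1)}/J\le Ch^{2(j+1)\beta}+CN^{3(j+1)}J/m^2.$$
Summing over the $j+2$ folds by Minkowski's inequality proves the second claim. ∎

## Appendix C. Proof of Theorem 1

**Upper bounds.** Let $\psi_i=W_i(\mu_i^*-Y_i-\Delta)$. These variables are i.i.d. and bounded, and they have mean zero by (2). With bars denoting sample means,
$$\hat\Delta_j-\Delta=\frac{\bar\psi+m^{-1}\sum_iW_i(\hat\mu_i-\mu_i^*)}{\bar W},\qquad\bar W\ge1.\tag{8}$$
Apply Lemma 2 with $j=k$. For (a), take $J\asymp me^{-\sqrt{\log m}}$. For (b), take the largest $d$-th power $J\le m/(\log m)^3$.

**A testing inequality.** Suppose that under two priors on $\mathcal P$ the means of $\Delta$ differ by $D$ and its standard deviations are at most $D_0$. Suppose also that the two marginal laws of the data have total variation distance at most $1/2$. Then
$$\mathcal R_m\ge D/4-D_0.\tag{9}$$
Indeed, the distances from any estimate to the two prior means sum to at least $D$. Integrating against the minimum of the two marginal densities shows that the two expected distances sum to at least $D/2$. Replacing each prior mean by $\Delta$ costs at most $D_0$.

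**A submodel.** Let no exposed subject fail before $\tau$. The template records are then uninformative, and $\Delta=\int f\mu$. Let an unexposed subject fail at time $\tau/2$ with probability $\lambda(x)$, and survive past $\tau$ otherwise. Then $\mu=\tau\lambda/2$ and $q=G_0(\tau/2)\lambda$.

These two types of subject are sampled with probabilities $\alpha_1=\alpha+(1-\alpha)G_0(\tau/2)$ and $\alpha$. So $Q_x$ is a mixture of two fixed laws. If $s(x)$ is the mixture weight of the first type, then
$$\lambda=F(s),\qquad F(s)=\frac{\alpha's}{1-(1-\alpha')s},\qquad\alpha'=\alpha/\alpha_1\in[\alpha,1-c].$$
The derivatives of $F$ of orders $1,\dots,k+1$ are at least $c$ on $[0,1]$. Relative to the equal mixture, $Q_x$ has density $1+2\{s(x)-\frac12\}\zeta$, where $\zeta$ is a fixed function of the record with $|\zeta|\le1$.

Take $f=1$, and compare $s\equiv\frac12$ with $s\equiv\frac12+(16km)^{-1/2}$. The squared Hellinger distance between the two samples is at most $1/4$. Hence (9) gives $\mathcal R_m\ge cm^{-1/2}$. This settles the lower bounds for $\gamma\ge1/2$, and we now assume $\gamma<1/2$.

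**Local perturbations.** Partition $[0,1]^d$ into $J$ cubes of side $h$, where now $J$ will exceed $m$. Write $u\in[0,1]^d$ for the rescaled position within a cube. Fix a nonzero smooth function $\chi$ with $0\le\chi\le1$, supported in the interior of the left half $\{u_1\le1/2\}$.

Give each cube parameters $z\in[1/2,3/2]$ and $t\in\{0,\dots,k+1\}$. On that cube, let $f=z$ on the left half and $f=2-z$ on the right half, and let
$$s=\tfrac12+\epsilon t\chi(u),\qquad\epsilon=c_0h^\beta.$$
Every cube has probability $1/J$, whatever its parameters.

The function $F(s)-F(\frac12)$ is smooth, and its derivatives of order $n\le\lceil\beta\rceil$ are bounded by $C\epsilon h^{-n}$. Treating distances below and above $h$ separately shows that its Hölder norm is at most $Cc_0$. For small $c_0$, all these laws belong to $\mathcal P$ and $\epsilon(k+1)\le1/4$.

**The priors.** For $L\ge1$, let $\nu$ be a finitely supported signed measure on $[1/2,3/2]$ such that
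$$\int z\,d\nu=1,\qquad\int z^n\,d\nu=0\quad(2\le n\le L),\qquad\|\nu\|\le20^L,\tag{10}$$
where $\|\nu\|$ is the total mass of $|\nu|$. For $L=1$, take the unit mass at $z=1$.

For $L\ge2$, use the nodes $z_l=\frac12+l/L$, $0\le l\le L$. Give $z_l$ the mass $\ell_l'(0)$, where $\ell_l$ is its Lagrange basis polynomial. Then $\int g\,d\nu=g'(0)$ for every polynomial $g$ of degree at most $L$. Moreover,
$$\|\nu\|\le\sum_{l=0}^L\frac{L(3/2)^{L-1}L^L}{l!\,(L-l)!}\le L(3e)^L\le20^L.$$

Let $\nu'$ give mass $(-1)^{k+1-t}\binom{k+1}t$ to each $t\in\{0,\dots,k+1\}$. Integration against $\nu'$ is the forward difference of order $k+1$. It therefore equals the derivative of order $k+1$ at some point of $[0,k+1]$.

The signed measure $\omega=(\nu\otimes\nu')/(2^{k+1}\|\nu\|)$ has total mass zero, and $\|\omega\|=1$. So $\Pi_\pm=|\omega|\pm\omega$ are probability measures. Our two priors draw $(z,t)$ independently across cubes, from $\Pi_+$ and from $\Pi_-$ respectively.

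**Distance between the marginal laws.** The cube labels of the $m$ sets have the same law under both priors. Given the labels, different cubes are independent. Consider a cube with $n$ sets, of which $n'$ lie in the left half. Relative to the parameter $(1,0)$, its likelihood is
$$z^{n'}(2-z)^{n-n'}\times\prod_{i=1}^n\prod_{r=1}^k\{1+2\epsilon t\chi(u_i)\zeta_{ir}\}.$$
The second factor is a polynomial in $t$ of degree at most $kn'$. If $n'\le1$, it integrates to zero against $\nu'$. If $n'\ge2$ and $n\le L$, the first factor integrates to zero against $\nu$, by (10). Hence the two mixture densities $g_\pm$ of the cube coincide whenever $n\le L$.

For any $n$, differentiating the second factor $k+1$ times gives
$$|g_+-g_-|\le2(2kn\epsilon)^{k+1}(3/2)^{(k+1)n},\qquad g_-\ge2^{-(k+1)n}.$$
Thus $H^2(g_+,g_-)\le C_1^n\epsilon^{2(k+1)}$, with $C_1$ independent of $L$. A cube holds $n$ sets with probability at most $(m/J)^n$. When $C_1m/J\le1/2$, the squared Hellinger distance between the marginal laws of the whole sample is therefore at most
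$$2J(C_1m/J)^{L+1}\epsilon^{2(k+1)}.\tag{11}$$

**Separation.** The ATT is $\tau/2$ times the average over cubes of
$$F(\tfrac12)+z\int\{F(\tfrac12+\epsilon t\chi(u))-F(\tfrac12)\}\,du,$$
which lies in $[0,1]$. We may thus take $D_0=\tau J^{-1/2}$. By (10) and $F^{(k+1)}\ge c$, the prior means differ by
$$D\ge c\,\epsilon^{k+1}/\|\nu\|\ge c\,20^{-L}J^{-\gamma}.$$

For (b), take $L=\lceil\sqrt{\log m}\rceil$ and the smallest $d$-th power $J\ge C_1me^{2\sqrt{\log m}}$. Then (11) is at most $2C_1/m$, and $D\ge m^{-\gamma}e^{-C\sqrt{\log m}}$.

For (c), take $L=1$, so that $f=1$. Let $J$ be the smallest $d$-th power above $C_2m^{2/(1+2\gamma)}$. Then $m/J\to0$, and (11) is at most $Cm^2J^{-1-2\gamma}\le1/4$ for large $C_2$. Also $D\ge cm^{-2\gamma/(1+2\gamma)}$.

In both cases $D_0=o(D)$, because $\gamma<1/2$. The lower bounds follow from (9). ∎

## Appendix D. Proof of Theorem 2

With the stated $J$, the two bounds in Lemma 2 are $o(1)$ and $o(1/m)$. Since $\psi_i$ and $W_i$ are bounded, $\bar\psi(1/\bar W-1/EW)$ has second moment $O(m^{-2})$. Hence (8) gives
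$$\sup_{\mathcal P}E\big(\hat\Delta_j-\Delta-\bar\psi/EW\big)^2=o(1/m).$$

Given the template subject, the $U_l$ are centered and uncorrelated, with variances $v_l(X)$. Therefore $E\psi_i^2=(EW)^2V_j$. The statement on mean squared error follows, and the central limit theorem gives asymptotic normality.

Finally, the first bound in Lemma 2 and the consistency of $\hat\Delta_j$ show that
$$\frac1m\sum_i\{W_i(\hat\mu_i-Y_i-\hat\Delta_j)-\psi_i\}^2\to0$$
in probability. The law of large numbers then gives $\hat V_j\to V_j$ in probability. ∎

## Appendix E. Proof of Theorem 3

**Upper bound.** The functions $\mu$ and $v_l$ are bounded Lipschitz functions of finitely many moments of bounded variables under $Q_x$. If $P\to P_0$ in total variation, these moments converge in $L^1(dx)$. Hence $\Delta(P)\to\Delta(P_0)$ and $V_j(P)\to V_j(P_0)$. The upper bound now follows from the uniformity in Theorem 2.

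For the lower bound, we construct a one-parameter family of mixtures whose score is close to $\sum_i\psi_i$. The symbols $E,\mu,\pi,\Delta,a,b,U_l,v_l$ and the second moments of $(a,b)$ refer to $P_0$. Constants may depend on $P_0$ and on the function $\chi$ below. All $o(1)$ terms are uniform in the parameter $\theta$.

**The perturbed laws.** Use $J\asymp m\log m$ cubes of side $h$, and set
$$\epsilon=h^\beta/\log m,\qquad\epsilon'=1/\log m,\qquad\theta_m=m^{-1/2}\log m.$$
Because $j\beta<d/2$, we have $\theta_m/(\epsilon'\epsilon^j)\to0$. Fix a smooth function $\chi$ with $0\le\chi\le1$ and compact support in $(0,1)^d$. We evaluate it at the rescaled position of $X$ in its cube.

Put $\psi_0=W\{\mu(X)-Y-\Delta\}$, and let $w_B=E(W\mid X\in B)$ for each cube $B$. Give each cube a parameter $(z,s,t)\in\{0,1\}^2\times\{0,\dots,j-1\}$. For $|\theta|\le\theta_m$, multiply the law of the template subject on $B$ by
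$$1+\theta\psi_0+z\epsilon'(W-w_B).\tag{12}$$
Multiply the conditional law of each control by
$$1+\epsilon\chi(sa+tb).\tag{13}$$
Both factors preserve total mass and tend to one uniformly. Without censoring, every law of the sampled records arises from a cohort law, obtained by reweighting with $\rho$. By (1), the perturbed regression functions are
$$\pi_{s,t}=\frac{\pi}{1-\epsilon\chi(s\sigma_{ab}+t\sigma_{bb})},\qquad \mu_{s,t}=\mu+\frac{\epsilon\chi(s\sigma_{aa}+t\sigma_{ab})}{1-\epsilon\chi(s\sigma_{ab}+t\sigma_{bb})}.\tag{14}$$

As functions on $[0,1]^d$, $\epsilon\chi s$ and $\epsilon\chi t$ have Hölder norm $O(\epsilon h^{-\beta})=o(1)$. The functions $\sigma_{aa},\sigma_{ab},\sigma_{bb}$ have finite Hölder norm, and $\|gg'\|_\beta\le C\|g\|_\beta\|g'\|_\beta$. Expanding (14) in geometric series shows that $q$ and $\mu$ change by $o(1)$ in Hölder norm. Since $P_0$ is interior, all the perturbed laws lie in $\mathcal P$, and they converge uniformly to $P_0$ in total variation.

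**The mixing law.** Let $\nabla_s$ and $\nabla_t$ be unit forward differences. Define the linear functionals
$$\mathcal Z_Bg=w_Bg(0)+\frac{g(1)-g(0)}{\epsilon'},\qquad\mathcal Dg=\sum_{l=1}^j\frac{\nabla_s\nabla_t^{\,l-1}g(0,0)}{\epsilon^l\,l!\binom kl}.$$
The first acts on functions of $z$, and the second on functions of $(s,t)$. Their product is integration against a signed measure $\omega_B$ on the parameter set. This measure has total mass zero, and $\|\omega_B\|\le C/(\epsilon'\epsilon^j)$.

Let $\Pi$ be the uniform law on the parameter set. For large $m$, $\Pi+\theta\omega_B$ is a probability measure. Draw the parameters of the cubes independently from these measures, and let $\mathbb M_\theta$ be the resulting marginal law of the $m$ sets.

We need three identities. First, $\mathcal Z_B$ maps (12) to $W+\theta w_B\psi_0=W+o(1)$. The other two are
$$\mathcal D\prod_{r=1}^k\{1+\epsilon\chi(sa_r+tb_r)\}=\sum_{l=1}^j\chi^lU_l+O(\epsilon),\qquad\mathcal D\mu_{s,t}=\sum_{l=1}^j\chi^lv_l+O(\epsilon).\tag{15}$$
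To prove (15), note that $\nabla_s\nabla_t^{l-1}$ at the origin annihilates every monomial of total degree at most $l$ except $st^{l-1}$, which it maps to $(l-1)!$. In the product, the coefficient of $st^{l-1}$ is $(\epsilon\chi)^l\,l\binom klU_l$. In (14), the part of $\mu_{s,t}$ of degree $l$ is
$$(\epsilon\chi)^l(s\sigma_{aa}+t\sigma_{ab})(s\sigma_{ab}+t\sigma_{bb})^{l-1}.$$
By (6), its coefficient of $st^{l-1}$ is $(\epsilon\chi)^l\,l\binom klv_l$. In both expansions, the terms of higher degree sum to $O(\epsilon^{l+1})$.

**Fisher information.** Let $\psi_\chi=\psi_0+W\sum_{l\le j}\chi^lU_l$. We show that the information of $\mathbb M_\theta$ satisfies
$$I_m(\theta)\le m\{E\psi_\chi^2+o(1)\}.\tag{16}$$
The density of $\mathbb M_\theta$ relative to $P_0^m$ is $\prod_BL_B$. Here $L_B$ is the product of all the factors (12) and (13) in cube $B$, integrated against $\Pi+\theta\omega_B$. We decompose the variance of the score by conditioning on the cube labels of the sets.

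Let $\psi_B=E(\psi_0\mid X\in B)$, which also equals $E(\psi_\chi\mid X\in B)$. Whatever the cube parameters, a set falls in $B$ with probability $p_B=P_0(X\in B)(1+\theta\psi_B)\le C/J$. The labels are thus i.i.d., and their information is
$$m\Big\{\sum_BP_0(X\in B)\psi_B^2+o(1)\Big\}.$$

Given the labels, the cubes are independent, so the conditional variances of $\partial_\theta\log L_B$ add. If $B$ holds exactly one set, then $L_B=1+o(1)$. The three identities give $\partial_\theta L_B=\psi_\chi+o(1)$, uniformly in the data. The conditional variance is then $\operatorname{var}(\psi_\chi\mid X\in B)+o(1)$, and this case has probability at most $mp_B$. These terms and the information in the labels sum to at most $m\{E\psi_\chi^2+o(1)\}$.

If $B$ holds $n\ge2$ sets, every factor lies in $[1/2,3/2]$, so $L_B\ge2^{-(k+1)n}$. Each derivative in $s$ or $t$ contributes a factor $O(n\epsilon)$, and a derivative in $z$ contributes a factor $O(n\epsilon')$. These cancel the denominators in $\mathcal D$ and $\mathcal Z_B$. Hence $|\partial_\theta\log L_B|\le C^n$. Such cubes contribute at most
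$$\sum_B\sum_{n\ge2}(mp_B)^nC^{2n}=O(m^2/J)=o(m).$$
This proves (16).

**The target.** For a perturbed law $P$, (2) gives $\Delta(P)-\Delta=\Gamma_1/\Gamma_0$, where
$$\Gamma_1=E_P[W\{\mu_{s,t}(X)-Y-\Delta\}],\qquad\Gamma_0=E_P(W)\ge1.$$
Given $\theta$, each of these is a sum of $J$ independent contributions of size $O(1/J)$. Write $\bar\Gamma_1(\theta)$ and $\bar\Gamma_0(\theta)$ for their means, and let $g(\theta)=\Delta+\bar\Gamma_1/\bar\Gamma_0$. Then $\Delta(P)-g(\theta)$ has mean square $O(1/J)=o(1/m)$.

We have $\bar\Gamma_1=o(1)$ and $\bar\Gamma_0=EW+o(1)$. Also $\bar\Gamma_0'=E(W\psi_0)$, because $\mathcal D$ annihilates constants. The derivative of $\bar\Gamma_1$ has one part from (12) and one part from the mixing law. By the three identities,
$$\bar\Gamma_1'(\theta)=E\psi_0^2+E\Big(W^2\sum_{l\le j}\chi^lv_l\Big)+o(1)=E(\psi\psi_\chi)+o(1),$$
where $\psi=\psi_0+W\sum_{l\le j}U_l$. Hence $g'(\theta)=E(\psi\psi_\chi)/EW+o(1)$.

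**Conclusion.** We use the van Trees inequality [7] in the following form. Let $\theta$ have a continuously differentiable prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Let $g$ be continuously differentiable. If the likelihood is positive and continuously differentiable in $\theta$ with bounded derivative, then every estimator of $g(\theta)$ has Bayes mean squared error at least
$$\frac{\{\text{prior mean of }g'(\theta)\}^2}{I_0+\text{prior mean of }I_m(\theta)}.$$

Our likelihood is a positive polynomial in $\theta$ with bounded coefficients. Take a squared-cosine prior on $[-\theta_m,\theta_m]$, for which $I_0=O(\theta_m^{-2})=o(m)$. We may assume $E\psi^2>0$, since otherwise the lower bound is trivial. If $\chi=1$ outside a subset of the unit cube of volume $\eta'$, then $E(\psi-\psi_\chi)^2\le C\eta'$, with $C$ independent of $\chi$. In particular, $E\psi_\chi^2$ is bounded away from zero for small $\eta'$.

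By (16), $m$ times the Bayes risk for $g(\theta)$ is at least
$$\frac{\{E(\psi\psi_\chi)\}^2}{(EW)^2E\psi_\chi^2}+o(1).$$
By Minkowski's inequality, the same bound holds for $\Delta(P)$. It therefore holds for the maximum risk over any fixed neighborhood of $P_0$. Letting $m\to\infty$ and then $\eta'\downarrow0$ gives the lower bound $E\psi^2/(EW)^2=V_j(P_0)$. ∎
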